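\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ub}{\bar{u}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\tcbset{emphblock/.style={colback=black!8,boxrule=0pt,left=2pt,right=2pt,arc=1pt}}
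\allowdisplaybreaks

\title{A Cubic Error Bound on the Pareto Set for Generic Tame Problems,
and Its Sharpness for Smooth Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalty methods for optimizing a preference over the Pareto set depend on an error bound, which controls the distance to that set by a power of a merit function. For nonconvex subanalytic objectives some power always works, but it can be exponentially small in the dimension. In this work, we find the best power that works for generic problems regardless of their size. For continuous tame (for example, subanalytic) objectives on a compact tame set, adding almost any common weight decay gives an error bound with power $1/3$. For $C^\infty$ objectives on a compact semialgebraic set, it gives every power below $1/3$. We then show that $1/3$ cannot be improved by assuming smoothness or by using richer perturbations. For $M\ge 8$ objectives on a box of dimension $q\ge M-1$, no larger power works on a $C^3$-open set of problems, and when $2q\le 3M-10$ the obstruction occurs at an interior point. Quadratic growth, which is generic for one objective, is therefore not generic in multi-objective optimization. It does survive in an averaged form. As a result, for generic tame problems the square root of the merit function is an exact penalty for every preference with Lipschitz gradient.
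\end{abstract}

\section{Introduction}

A model trained for several tasks, languages or user groups usually cannot minimize all of its losses at once. One then looks among the Pareto optimal models for the one that best meets a further criterion, such as fairness. Let $\X\subset\R^q$ be compact, let $F=(f_1,\dots,f_M):\X\to\R^M$ collect the objectives, and let $f_0:\X\to\R$ express the preference. Optimization on the Pareto set is the problem
\begin{equation}\label{eq:ops}
\min\nolimits_{x\in WP(F)}\ f_0(x), \tag{OPS}
\end{equation}
where $WP(F)$ is the set of weakly Pareto optimal points.

Chen et al.~\cite{chen2025} approach \eqref{eq:ops} through the merit function
\begin{equation}\label{eq:merit}
\ub_F(x)\coloneqq\max_{y\in\X}\ \min_{m\in[M]}\ \{f_m(x)-f_m(y)\},
\end{equation}
which is nonnegative and vanishes exactly on $WP(F)$. They smooth it, raise it to a power $\theta$, and add it to $f_0$ with a weight $\gamma$. The link between such a penalty and the original problem is a H\"olderian error bound,
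\begin{equation}\label{eq:heb}
\dist\big(x,WP(F)\big)^{\eta}\le\varrho\,\ub_F(x)\qquad\text{for all }x\in\X .
\end{equation}
The proper choices of $\theta$ and $\gamma$ are functions of the exponent $\eta$. Subanalyticity guarantees that an exponent exists, but it does not say what the exponent is. The worst case is very poor. Already for the single quartic objective $x_1^2+\sum_{i<q}(x_i-x_{i+1}^2)^2$ on $[-1,1]^q$, the curve $x_i=x_{i+1}^2$ forces $\eta\ge2^q$.

With one objective, such examples disappear under a random linear perturbation, after which $\eta=2$~\cite{dil2016,spingarn1979}. With several objectives this reasoning breaks down. The Pareto set is formed by the solutions of a whole family of scalar problems, and a perturbation can move the degenerate members of the family without removing them. Worse degeneracies become unavoidable as $M$ grows. This leaves two questions. Is there a generic exponent that does not depend on $q$ and $M$? If so, is it $2$, at least for smooth objectives?

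We answer the first question positively and the second negatively.\\
First, for continuous tame objectives on a compact tame set, we prove \eqref{eq:heb} with $\eta=3$ after almost any common weight decay. For $C^\infty$ objectives on a compact semialgebraic set, we obtain every $\eta>3$ (Theorem~\ref{thm:upper}). Second, for $M\ge8$ and $q\ge M-1$, we construct a $C^3$-open set of problems on a box for which every $\eta<3$ fails (Theorem~\ref{thm:lower}). Third, we derive explicit penalty parameters. For generic tame problems, $\theta=1/3$ is exact for all Lipschitz preferences, and $\theta=1/2$ is exact for all preferences with Lipschitz gradient (Theorem~\ref{thm:penalty}). Neither power can be raised in general.

The proofs overcome three obstacles.
\begin{itemize}
\item[T1] The singularities of a generic Pareto set cannot be listed for all $q$ and $M$. We avoid classifying them. A variational principle trades a small merit value for a small change of the problem, and the Pareto set is stable under that change at almost every parameter.
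\item[T2] The Pareto set of a smooth map need not be tame, and it is defined by a global condition to which Sard's theorem does not directly apply. We approximate it at each scale by a semialgebraic set whose complexity grows slowly.
\item[T3] A lower bound for generic problems must survive every small perturbation. We find a stable configuration in which a nearly optimal point lies inside a triangle of competitors. Tilting the objectives then helps at least one competitor.
\end{itemize}

\section{Problem setup and preliminaries}

We write $[M]=\{1,\dots,M\}$, $\one$ for the vector of ones, and $\Ball_r$ for the closed ball of radius $r$ about the origin. Inequalities between vectors are read componentwise. Throughout, $\X\subseteq\Ball_R$ is nonempty and compact, and $F$ is continuous. Convexity is never assumed.

\begin{definition}[Weak Pareto optimality]
A point $y\in\X$ \emph{dominates} $x\in\X$ if $F(y)<F(x)$. The weak Pareto set $WP(F)$ consists of the points that are not dominated.
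\end{definition}

The set $WP(F)$ is nonempty and compact. Our upper bounds hold under either of the next two assumptions.

\begin{assumption}[Tame data]\label{as:tame}
The set $\X$ and the map $F$ are definable in an o-minimal structure on the real field.
\end{assumption}

\begin{assumption}[Smooth data]\label{as:smooth}
The set $\X$ is semialgebraic, and $F$ is the restriction of a $C^\infty$ map on $\R^q$.
\end{assumption}

Assumption~\ref{as:tame} covers continuous subanalytic objectives on a compact subanalytic set, as used in~\cite{chen2025}. It also covers continuous losses built from polynomials, maxima, $\exp$ and $\log$, such as those of ReLU networks~\cite{vddm1996}. The facts about definable sets that we need are listed in Appendix~\ref{app:facts}. To treat both assumptions together, we call $\sigma$ \emph{admissible} if
\[
\sigma=1\ \text{ under Assumption~\ref{as:tame}},\qquad\text{or}\qquad
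0<\sigma<1\ \text{ under Assumption~\ref{as:smooth}}.
\]

\section{Problem reformulation}

In this section, we perturb the objectives, state the error bounds for the perturbed problem, and use them to relate \eqref{eq:ops} to its penalty reformulations.

\subsection{The perturbed merit function and its properties}

For $w=(a,b)\in\R^q\times\R$, define
\begin{equation}\label{eq:perturb}
r_w(x)\coloneqq\langle a,x\rangle+b\|x\|^2,\quad
F_w\coloneqq F+r_w\one,\quad
\ub_w\coloneqq\ub_{F_w},\quad
P_w\coloneqq WP(F_w).
\end{equation}
For $b>0$, the term $r_w$ is, up to a constant, a weight decay of strength $b$ toward the point $-a/(2b)$. The same term is added to every objective, so there are $q+1$ parameters however large $M$ is.

\begin{tcolorbox}[emphblock]
\begin{theorem}[Generic error bounds]\label{thm:upper}
Suppose Assumption~\ref{as:tame} or~\ref{as:smooth} holds. For almost every $w\in\R^{q+1}$ and every admissible $\sigma$, there is $K<\infty$ such that the following hold for all $x\in\X$.\\
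1. (Cubic bound.) $\dist(x,P_w)\le K\,\ub_w(x)^{\sigma/3}$.\\
2. (Averaged quadratic bound.) There are points $y_0,\dots,y_q\in P_w$ and weights $\mu_i\ge0$ with $\sum_i\mu_i=1$ such that
\[
\Big\|\sum\nolimits_i\mu_iy_i-x\Big\|\le K\,\ub_w(x)^{\sigma/2},\qquad
\sum\nolimits_i\mu_i\|y_i-x\|^2\le K\,\ub_w(x)^{\sigma/2}.
\]
Under Assumption~\ref{as:tame}, if $w$ is uniform on a cube $W$, then a given $K$ works with probability at least $1-C/K$, where $C$ depends only on $F$, $\X$ and $W$.
\end{theorem}
\end{tcolorbox}

The proof is in Appendix~\ref{app:upper}. In the tame case, part~1 is \eqref{eq:heb} with $\eta=3$. Part~2 says that a point with merit value $u$, although it may be at distance $u^{1/3}$ from the Pareto set, is within $O(u^{1/2})$ of an average of Pareto points with small variance. Both parts rest on the following stability property.

\begin{proposition}[Generic stability of the Pareto set]\label{prop:stable}
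Suppose Assumption~\ref{as:tame} or~\ref{as:smooth} holds. For almost every $w$ and every admissible $\sigma$, there is $K<\infty$ such that
\begin{equation}\label{eq:stable}
\dist(y,P_w)\le K\|w'-w\|^{\sigma}\qquad\text{for all }w'\in\R^{q+1}\text{ and }y\in P_{w'} .
\end{equation}
Under Assumption~\ref{as:tame}, for each cube $W$ there is $C$ such that \eqref{eq:stable} holds with a given $K$ for all $w\in W$ outside a set of volume at most $C/K$.
\end{proposition}

The exponent $3$ comes from a balance. Suppose $\ub_w(x)=u$, and add a further weight decay of strength $s$ centered at $x$. The new problem has a Pareto point within $\sqrt{u/s}$ of $x$. By \eqref{eq:stable} with $\sigma=1$, that point is within $O(s)$ of $P_w$. The two distances agree when $s=u^{1/3}$.

\begin{remark}[Scope]
The results concern $F_w$, where $w$ can be arbitrarily small. Since $|\ub_w-\ub_F|\le2\max_\X|r_w|$, every point of $P_w$ has merit value $O(\|w\|)$ for $F$. We do not claim that every point of $WP(F)$ is close to $P_w$.
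\end{remark}

\subsection{Relation of different formulations}

We now consider \eqref{eq:ops} for $F_w$, with optimal value $f_0^*\coloneqq\min_{P_w}f_0$, and the penalty problem
\begin{equation}\label{eq:pp}
\min\nolimits_{x\in\X}\ f_0(x)+\gamma\,\ub_w(x)^\theta. \tag{PP}
\end{equation}
We also consider the smoothed merit function of~\cite{chen2025} without its proximal term. Writing $f_{w,m}$ for the components of $F_w$, it is
\[
\hat u_{\tau}(x)\coloneqq-\min_{y\in\X}\ \tau\ln\Big(\frac1M\sum_{m=1}^Me^{(f_{w,m}(y)-f_{w,m}(x))/\tau}\Big),\qquad\tau>0 .
\]
The usual bounds for the log-sum-exp function give
\begin{equation}\label{eq:lse}
\ub_w\le\hat u_\tau\le\ub_w+\tau\ln M .
\end{equation}

\begin{tcolorbox}[emphblock]
\begin{theorem}[Relation of solutions]\label{thm:penalty}
Let $w$ and $\sigma$ be such that parts 1 and 2 of Theorem~\ref{thm:upper} hold. Suppose that either a) $f_0$ is Lipschitz on $\X$ and $\theta_*=\sigma/3$, or b) $f_0$ has a Lipschitz gradient on $\conv\X$ and $\theta_*=\sigma/2$.\\
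1. For $\theta=\theta_*$ and all large $\gamma$, problem \eqref{eq:pp} has the same global solutions as $\min_{P_w}f_0$.\\
2. Each local solution of $\min_{P_w}f_0$ is a local solution of \eqref{eq:pp} for $\theta=\theta_*$ and all large $\gamma$.\\
3. Let $\epsilon>0$, $\gamma=\epsilon^{1-1/\theta_*}$ and $\gamma\tau\ln M\le\epsilon$. If $x$ minimizes $f_0+\gamma\hat u_\tau$ over $\X$ to within $\epsilon$, then $|f_0(x)-f_0^*|=O(\epsilon)$ and $\ub_w(x)=O(\epsilon^{1/\theta_*})$.
\end{theorem}
\end{tcolorbox}

The proof is in Appendix~\ref{app:penalty}. The exceptional set of parameters $w$ does not depend on $f_0$, so one perturbation serves every preference. Table~\ref{tab:recipe} lists the resulting parameters. In case b) they are the ones that a quadratic error bound would give, even though that bound may be false.

\begin{table}[ht]
\centering\small
\caption{Penalty parameters under Assumption~\ref{as:tame}, for almost every $w$ and $M\ge2$. The last three columns refer to $f_0+\gamma\hat u_\tau$ with preference error $O(\epsilon)$.}
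\label{tab:recipe}
\begin{tabular}{l|c|ccc}
\toprule
Preference $f_0$ & exact power $\theta$ & $\gamma$ & $\tau\ln M$ & $\ub_w(x)$\\
\midrule
Lipschitz & $1/3$ & $\epsilon^{-2}$ & $\epsilon^3$ & $O(\epsilon^3)$\\
Lipschitz gradient & $1/2$ & $\epsilon^{-1}$ & $\epsilon^2$ & $O(\epsilon^2)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison with existing results}

The error bound in~\cite{chen2025} has an unspecified exponent, and it measures the distance to the zero set of the smoothed merit function at fixed $\tau$. That set can be much smaller than the Pareto set. Indeed, if the objectives are differentiable and $\hat u_\tau(x)=0$ at an interior point, then $y=x$ solves the inner problem, so $\sum_m\nabla f_{w,m}(x)=0$. Theorem~\ref{thm:upper} measures the distance to the whole Pareto set. By \eqref{eq:lse}, it stays true with $\hat u_\tau$ in place of $\ub_w$, with the same constant for every $\tau$. Table~\ref{tab:compare} compares the exponents.

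\begin{table}[ht]
\centering\small
\caption{Error bound exponents on compact sets.}
\label{tab:compare}
\begin{tabular}{l|cccc}
\toprule
Result & Objectives & $M$ & Perturbation & $\eta$\\
\midrule
\cite{tanabe2022} & strongly convex & any & none & $2$\\
\cite{chen2025} & subanalytic & any & none & unspecified\\
\cite{jiao2026} & semialgebraic & any & none & unspecified\\
\cite{dil2016} & semialgebraic & $1$ & linear & $2$\\
\midrule
Theorem~\ref{thm:upper} & continuous, tame & any & \eqref{eq:perturb} & $3$\\
Theorem~\ref{thm:upper} & $C^\infty$ & any & \eqref{eq:perturb} & any $\eta>3$\\
Theorem~\ref{thm:lower} & a cubic polynomial map & $8\le M\le q+1$ & any $C^3$-small & no $\eta<3$\\
\bottomrule
\end{tabular}
\end{table}

\section{Lower bounds and analysis}\label{sec:lower}

In this section, we show that the exponent $3$ cannot be lowered. It helps to separate the mean of the objectives from their differences. Let $T$ be a linear isomorphism from $\R^{M-1}$ onto the hyperplane $\one^\perp\subset\R^M$, and put $N(k)\coloneqq\max_m(Tk)_m$. The function $N$ is positively homogeneous and is positive away from $0$. By scaling $T$, we can make $N$ exceed any given multiple of the norm. Every $F$ can be written uniquely as $F=TH+f\one$, with $H$ valued in $\R^{M-1}$ and $f$ scalar. Then
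\begin{equation}\label{eq:split}
\max_{m\in[M]}\{f_m(y)-f_m(x)\}=N\big(H(y)-H(x)\big)+f(y)-f(x).
\end{equation}

\begin{example}[Three objectives of class $C^2$]\label{ex:c2}
Let $\X=[-1,1]^3$, $x=(z,p_1,p_2)$, $H=(p_1,p_2)$ and $f=|z|^3+p_1z^2+p_2z$. Scale $T$ so that $N(k)/\|k\|$ exceeds the Lipschitz constant of $g\coloneqq f+r_w$ on $\X$ for all $\|w\|\le1/2$. By \eqref{eq:split}, $\ub_w(z,p)=g(z,p)-\min_{z'}g(z',p)$. For $0<t\le1/2$, the point $x_t=(0,-b-t,-a_1)$ has $\ub_w(x_t)=4t^3/27$. Within distance $t/5$ of $x_t$ we have $\partial_z^2g=6|z|+2(p_1+b)<0$, so $\dist(x_t,P_w)\ge t/5$.
\end{example}

Thus part~1 of Theorem~\ref{thm:upper} is sharp in the tame class. However, the example uses a term that is not $C^3$, and it only considers the perturbations \eqref{eq:perturb}. One might still expect the exponent $2$ for generic smooth objectives. The next theorem rules this out.

\begin{tcolorbox}[emphblock]
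\begin{theorem}[The cubic rate is stable]\label{thm:lower}
Let $M\ge8$ and $q\ge M-1$. Suppose that either
a) $2q\le3M-10$ and $\X$ has nonempty interior, or
b) $\X$ is a $q$-dimensional box.
Then there are a polynomial map $F^\circ:\R^q\to\R^M$ of degree three, a ball $\mathcal B\supset\X$, and constants $\varepsilon_0,t_0,c,C>0$ with the following property. For every $C^3$ map $F$ with $\|F-F^\circ\|_{C^3(\mathcal B)}\le\varepsilon_0$, there is a continuous curve $(x_t)_{0\le t\le t_0}$ in $\X$ such that
\begin{equation}\label{eq:lower}
\ub_F(x_t)\le Ct^3\qquad\text{and}\qquad\dist\big(x_t,WP(F)\big)\ge ct .
\end{equation}
In case a), the curve lies in the interior of $\X$.
\end{theorem}
\end{tcolorbox}

The proof is in Appendix~\ref{app:lower}. The smallest case, $q=7$ and $M=8$, shows the mechanism. Identify $\R^2$ with $\CC$, let $x=(z,\zeta,\beta,\kappa)\in\CC^3\times\R$, and take
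\[
H(x)=\big(\zeta,\ \beta,\ \kappa,\ z^2-\zeta\bar z\big),\qquad
f(x)=\re(\bar\beta z)-\kappa|z|^2 .
\]
Consider $x_t=(0,t,0,t)$. Replacing $z=0$ by $t$ times a cube root of unity leaves $H$ unchanged and lowers $f$ by $t^3$. No competitor improves all objectives by more than a constant times $t^3$. The point $x_t$ lies inside the triangle of these three competitors, and $f$ is strictly concave on that triangle. These two facts alone imply that $x_t$ is dominated, and both persist at every point within a small multiple of $t$ from $x_t$.

For the next statement, define the slope of a function $g$ on $\X$ by
\[
|\nabla g|(x)\coloneqq\limsup_{\X\ni y\to x}\frac{\max\{g(x)-g(y),0\}}{\|x-y\|}.
\]

\begin{corollary}\label{cor:fail}
For every $F$ as in Theorem~\ref{thm:lower}, the following hold.\\
1. The error bound \eqref{eq:heb} fails for every $\eta<3$ and every $\varrho$.\\
2. There is a Lipschitz preference $f_0$ such that $\min_\X(f_0+\gamma\ub_F^\theta)<\min_{WP(F)}f_0$ for all $\gamma>0$ and all $\theta>1/3$.\\
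3. No Kurdyka--\L{}ojasiewicz inequality $\ub_F\le c'|\nabla\ub_F|^{\alpha}$ with $\alpha>3/2$ holds near $x_0$. In particular, the Polyak--\L{}ojasiewicz inequality, which is the case $\alpha=2$, fails.
\end{corollary}

The power $1/2$ in Theorem~\ref{thm:penalty} is sharp for a simpler reason. Take $f_m=\|x\|^2$ for all $m$ on $\X=\Ball_1$. For small $w$, the set $P_w$ is a single interior point $x_w$, and $\ub_w=(1+b)\|x-x_w\|^2$. No $\theta>1/2$ is then exact for a nonzero linear preference.

\section{Related works}

\textbf{Optimization on the Pareto set and penalty methods.}
The closest work is~\cite{chen2025}, from which we take the penalty formulation and the question of its exponent. Roy, So and Ma~\cite{roy2023} treat \eqref{eq:ops} for strongly convex objectives. For scalar lower-level problems, penalty methods have been analyzed under an assumed quadratic or H\"olderian error bound~\cite{chen2024,shen2023}. The passage from an error bound to an exact penalty, used in case a) of Theorem~\ref{thm:penalty}, is classical~\cite{clarke1990}. Bolte et al.~\cite{bolte2025} discuss the lack of qualification conditions that are generic for bilevel programs.

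\smallskip\noindent
\textbf{Merit functions and error bounds.}
Merit functions of the form \eqref{eq:merit} are studied in~\cite{liu2009,tanabe2022}, with error bounds under convexity or related conditions. Han~\cite{han2026} characterizes when a linear error bound holds. Jiao, Lee and Pham~\cite{jiao2026} use the \L{}ojasiewicz inequality to obtain H\"older-type bounds for semialgebraic problems. As in~\cite{chen2025}, that argument does not identify the exponent.

\smallskip\noindent
\textbf{Genericity and tame geometry.}
Generic second-order behavior for one objective is established in~\cite{dil2016,spingarn1979}. The study of Pareto sets of generic smooth maps goes back to Smale~\cite{smale1973} and de Melo~\cite{demelo1976}. Our proofs draw on several known ideas. Lemma~\ref{lem:vp} is in the spirit of the variational principles of Br{\o}ndsted and Rockafellar~\cite{br1965} and of Borwein and Preiss~\cite{bp1987}. Lemma~\ref{lem:tame} is a quantitative form of the generic regularity of tame set-valued maps, due to Ioffe~\cite{ioffe2008} and to Daniilidis and Pang~\cite{dp2011}. Passing from semialgebraic to smooth data through Taylor polynomials is Yomdin's method~\cite{yc2004}. The map $z\mapsto z^2-\zeta\bar z$ is the standard three-cusp deformation of complex squaring~\cite{agv1985}.

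\section{Conclusions}

For tame multi-objective problems on compact sets, a random weight decay gives the merit function a cubic error bound, whatever the dimension and the number of objectives. For smooth problems on compact semialgebraic sets, the same holds with an arbitrarily small loss in the exponent. No smaller exponent works generically for all problem sizes, because the cubic rate occurs on an open set of smooth problems. Preferences with Lipschitz gradient are not affected by this failure of quadratic growth, and in the generic tame case they admit an exact square-root penalty.

These results are structural. Evaluating $\ub_F$ for nonconvex objectives is a global optimization problem, and we make no claim about its cost. We also do not determine the generic exponent for each pair $(q,M)$ outside the range of Theorem~\ref{thm:lower}, and we do not claim that eight objectives are necessary.

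\clearpage
\appendix

\begin{center}{\Large\bf Appendix}\end{center}

\paragraph{Organization of the appendix.}
Appendix~\ref{app:facts} lists the facts on definable sets that we use and proves a stability lemma for definable families. Appendix~\ref{app:upper} proves the error bounds. Appendix~\ref{app:penalty} proves the relations between the formulations. Appendix~\ref{app:lower} proves the lower bounds and is independent of the others.

\section{Definability and related properties}\label{app:facts}

An o-minimal structure on the real field is a collection of subsets of the spaces $\R^n$, called definable. It contains the semialgebraic sets and is closed under Boolean operations, products and projections, and its subsets of $\R$ are finite unions of points and intervals. A map is definable if its graph is. Any set described by a first-order formula in definable sets is definable.

We use four standard facts. The first three are in~\cite[Chapters~3, 6 and~7]{vdd1998}. The fourth is the bound on the size of a cylindrical algebraic decomposition~\cite[Chapter~11]{bpr2006}.
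\begin{itemize}
\item[(F1)] A definable function of one variable is $C^1$ near all but finitely many points of its domain.
\item[(F2)] The members of a definable family of sets have a uniformly bounded number of connected components.
\item[(F3)] A definable family of nonempty bounded sets has a definable selection, given by a formula that depends only on the dimensions. (In $\R$, take the least element if there is one, and otherwise the midpoint of the leftmost component. In $\R^n$, proceed one coordinate at a time.)
\item[(F4)] Suppose a family of subsets of $\R$ is described by a prenex formula with $k$ variables in total and at most $J$ real polynomials of degree at most $d$. Then each member has at most $(2Jd)^{\chi}$ components, where $\chi$ depends only on $k$.
\end{itemize}

\begin{lemma}[Stability of definable families]\label{lem:tame}
Let $n=q+1$, let $W\subset\R^n$ be a cube, and let $(S_w)_{w\in\R^n}$ be a definable family of nonempty subsets of $\Ball_R\subset\R^q$.\\
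1. There is $C$ such that, for every $K>0$ and all $w\in W$ outside a set of volume at most $C/K$,
\[
\dist(y,S_w)\le K\|w'-w\|\qquad\text{for all }w'\in\R^n\text{ and }y\in S_{w'}.
\]
2. If the family is described by a prenex formula with $k$ variables and at most $J$ polynomials of degree at most $d$, then one can take $C=C_0(2Jd)^{\chi}$. Here $\chi$ depends only on $k$ and $q$, and $C_0$ depends only on $k$, $q$, $R$ and $W$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tame}]
Put $D(x,w)\coloneqq\dist(x,S_w)$ for $x\in\Ball_R$. This function is definable, takes values in $[0,2R]$, and is $1$-Lipschitz in $x$. Let $W^+=W+[-1,1]^n$, and let $\mathbf e_1,\dots,\mathbf e_n$ be the coordinate vectors. For $K\ge1$, define
\[
\Sigma_i\coloneqq\Big\{w\in W^+ :\ \limsup_{s\to0}\frac{|D(x,w+s\mathbf e_i)-D(x,w)|}{|s|}>K\ \text{ for some }x\in\Ball_R\Big\}.
\]
We treat $K$ as a parameter of all definable families below. The bounds from (F2) are then independent of $K$, and we write $\nu$ for the largest of them.

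\emph{Step 1: the sets $\Sigma_i$ are small.}
By (F3), choose a witness $x=\xi(w)$ definably for $w\in\Sigma_i$, and put $\phi(w)=D(\xi(w),w)$. Fix a line $\ell$ parallel to $\mathbf e_i$. If $w$ and $w+s\mathbf e_i$ lie in $\Sigma_i$, then
\[
|D(\xi(w),w+s\mathbf e_i)-D(\xi(w),w)|
\le|\phi(w+s\mathbf e_i)-\phi(w)|+\|\xi(w+s\mathbf e_i)-\xi(w)\| .
\]
By (F1), at all but finitely many points of $\Sigma_i\cap\ell$ we therefore have
\begin{equation}\label{eq:speed}
K<|\partial_i\phi|+\sum\nolimits_{j=1}^q|\partial_i\xi_j| .
\end{equation}
Each of $\phi,\xi_1,\dots,\xi_q$ takes values in an interval of length $2R$, and its level sets on $\ell$ have at most $\nu$ components. A point with nonzero derivative is isolated in its level set. The change of variables formula thus bounds the integral of each term on the right of \eqref{eq:speed} by $2R\nu$. Hence $\Sigma_i\cap\ell$ has length at most $2R\nu(q+1)/K$. By Fubini's theorem, $\Sigma\coloneqq\bigcup_i\Sigma_i$ has volume at most $C_1\nu/K$, with $C_1$ depending only on $q$, $R$ and $W$.

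\emph{Step 2: a neighborhood of $\Sigma$ is small.}
Let $E=\Sigma+[-1/K,1/K]^n$. We obtain $E$ by adding the segments $[-1/K,1/K]\mathbf e_i$ one at a time. Before the $i$-th addition, the set meets each line parallel to $\mathbf e_i$ in at most $\nu$ components. The addition therefore raises its length on that line by at most $2\nu/K$. All these sets lie in $W+[-2,2]^n$, so $\vol(E)\le C_2\nu/K$, with $C_2$ again depending only on $q$, $R$ and $W$.

\emph{Step 3: stability outside $E$.}
Let $w\in W\setminus E$. The cube $Q=w+[-1/K,1/K]^n$ lies in $W^+$ and misses $\Sigma$. Fix $x\in\Ball_R$. Along any coordinate segment in $Q$, the function $D(x,\cdot)$ has pointwise Lipschitz constant at most $K$ at every point, so it is $K$-Lipschitz on that segment. Hence $|D(x,w')-D(x,w)|\le nK\|w'-w\|$ for $w'\in Q$. For $w'\notin Q$, the left side is at most $2R\le2RK\|w'-w\|$.

Taking $x=y\in S_{w'}$ gives the claimed inequality with the constant $\max\{n,2R\}K$. Part~1 follows by rescaling $K$, since small values of $K$ are covered by enlarging $C$.

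\emph{Step 4: the semialgebraic case.}
By (F3), each set whose components we counted is obtained from $(S_w)$ by a formula that depends only on $q$, with $R$ and the sides of $W$ as constants. The family occurs in that formula a bounded number of times. After substitution, the number of variables is bounded in terms of $k$ and $q$, and there are $O(J)$ polynomials of degree $O(d)$. Part~2 follows by using (F4) to bound $\nu$.
\end{proof}

\section{Proof of the generic error bounds}\label{app:upper}

\subsection{An auxiliary lemma}

The following lemma needs neither assumption. Put $c_0\coloneqq2R+2$.

\begin{lemma}[Variational principle]\label{lem:vp}
Let $x\in\X$, $w\in\R^{q+1}$ and $u=\ub_w(x)$. For every $s>0$ with $s\ge\sqrt u$, there are $w'$ with $\|w'-w\|\le c_0s$, points $y_0,\dots,y_q\in P_{w'}$, and convex weights $\mu_i$ such that
\[
\Big\|\sum\nolimits_i\mu_iy_i-x\Big\|^2+s\sum\nolimits_i\mu_i\|y_i-x\|^2\le u .
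\]
In particular, for $0<\delta\le1$,
\begin{equation}\label{eq:vp3}
\ub_w(x)\le\delta^3\quad\Longrightarrow\quad
\dist(x,P_{w'})\le\delta\ \text{ for some $w'$ with }\|w'-w\|\le c_0\delta .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:vp}]
Let $g(y)=\max_m\{f_{w,m}(y)-f_{w,m}(x)\}$. Then $g(x)=0$ and $g\ge-u$ on $\X$. For $a'\in\R^q$, define
\[
\psi(a')\coloneqq\min_{y\in\X}\big\{g(y)+s\|y-x\|^2+\langle a',y-x\rangle\big\},
\]
and let $Y(a')$ be the set of minimizers. The function $\psi$ is finite and concave, and $\psi\le0$ because $y=x$ is feasible. By Danskin's theorem, its superdifferential at $a'$ is $\conv Y(a')-x$.

Choose $a'$ to maximize $\psi(a')-\frac12\|a'\|^2$. Then $a'\in\conv Y(a')-x$. By Carath\'eodory's theorem, $a'=\sum_{i=0}^q\mu_i(y_i-x)$ with $y_i\in Y(a')$ and convex weights $\mu_i$. Averaging over these minimizers gives
\[
0\ge\psi(a')=\sum\nolimits_i\mu_ig(y_i)+s\sum\nolimits_i\mu_i\|y_i-x\|^2+\|a'\|^2 .
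\]
Since $g\ge-u$, this is the claimed inequality. It also gives $\|a'\|\le\sqrt u\le s$.

Put $w'=w+(a'-2sx,\,s)$, so that $\|w'-w\|\le c_0s$. The function minimized in $\psi(a')$ equals $\max_m\{f_{w',m}(y)-f_{w',m}(x)\}$. A point that dominated $y_i$ for $F_{w'}$ would make this maximum strictly smaller. Hence $y_i\in P_{w'}$.

For \eqref{eq:vp3}, take $s=\delta$. Then $\sum_i\mu_i\|y_i-x\|^2\le\delta^2$, so some $y_i$ is within $\delta$ of $x$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stable}: stability of the Pareto set}

\begin{proof}
Under Assumption~\ref{as:tame}, the family $(P_w)$ is definable, and Lemma~\ref{lem:tame} gives the volume bound. Letting $K\to\infty$, and covering $\R^{q+1}$ by countably many cubes, gives the statement for almost every $w$.

Now suppose Assumption~\ref{as:smooth} holds. Since $\X$ is bounded, \eqref{eq:stable} for one $\sigma$ implies it for all smaller $\sigma$, with another constant. It therefore suffices to fix one $\sigma\in(0,1)$ and one cube $W$. Put $\delta_j=2^{-j}$ and $\varepsilon_j=\delta_{j+1}^3/4$. Let $\chi$ be the exponent in Lemma~\ref{lem:tame} for formulas with $3q+1$ variables. It does not depend on degrees, so we may then choose an integer $d$ with $6q\chi/d\le(1-\sigma)/2$. Implied constants below do not depend on $j$.

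\emph{Step 1: semialgebraic approximation.}
Cover $\X$ by $O(\delta_j^{-3q/d})$ closed cubes whose side is a small multiple of $\delta_j^{3/d}$. On each cube $Q$, let $t_{Q,m}$ be the Taylor polynomial of $f_m$ of degree $d-1$ at the center. If the multiple is small enough, then $|t_{Q,m}-f_m|\le\varepsilon_j$ on $Q$.

Let $S^j_w$ be the set of $x\in\X$ with the following property. For every $y\in\X$ and all cubes $Q\ni x$ and $Q'\ni y$ of the cover, some $m\in[M]$ satisfies
\[
t_{Q,m}(x)-t_{Q',m}(y)+r_w(x)-r_w(y)\le2\varepsilon_j .
\]
The approximation bound gives
\begin{equation}\label{eq:sandwich}
P_w\subseteq S^j_w\subseteq\{x\in\X:\ \ub_w(x)\le\delta_{j+1}^3\}.
\end{equation}
The choices of $Q$, $Q'$ and $m$ are finite conjunctions and disjunctions, and $\X$ has a description without quantifiers. So $(S^j_w)$ is described by a prenex formula in the $3q+1$ variables $(w,x,y)$, with $O(\delta_j^{-6q/d})$ polynomials whose degrees are bounded independently of $j$.

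\emph{Step 2: stability at all small scales.}
Apply Lemma~\ref{lem:tame} to $(S_w^j)$ with $K=\delta_j^{\sigma-1}$. The exceptional set has volume
\[
O\big(\delta_j^{-6q\chi/d}\,\delta_j^{1-\sigma}\big)=O\big(\delta_j^{(1-\sigma)/2}\big).
\]
These volumes are summable. By the Borel--Cantelli lemma and \eqref{eq:sandwich}, for almost every $w\in W$ there is $j_0$ such that
\begin{equation}\label{eq:scale}
\dist\big(y,\{\ub_w\le\delta_{j+1}^3\}\big)\le\delta_j^{\sigma-1}\|w'-w\|
\qquad\text{for all }j\ge j_0,\ w'\in\R^{q+1},\ y\in P_{w'} .
\end{equation}

\emph{Step 3: summing over scales.}
Fix such a $w$, and suppose $\ub_w(x)\le\delta_j^3$ with $j\ge j_0$. By \eqref{eq:vp3} and \eqref{eq:scale}, there is $x'\in\X$ with
\[
\ub_w(x')\le\delta_{j+1}^3,\qquad\|x'-x\|\le\delta_j+c_0\delta_j^\sigma .
\]
Repeating this step gives a Cauchy sequence. Its limit lies in $P_w$, because $\ub_w$ is continuous. Thus $\dist(x,P_w)\le C'\delta_j^\sigma$, where $C'=(1+c_0)/(1-2^{-\sigma})$.

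Finally, let $y\in P_{w'}$ with $\delta_{j+1}<\|w'-w\|\le\delta_j$ and $j\ge j_0$. Combining \eqref{eq:scale} with the last estimate gives
\[
\dist(y,P_w)\le\delta_j^\sigma+C'\delta_{j+1}^\sigma\le(2+C')\|w'-w\|^\sigma .
\]
When $\|w'-w\|>\delta_{j_0}$, the bound $\dist(y,P_w)\le2R$ suffices.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $w$ satisfy \eqref{eq:stable} with a constant $K_0\ge1$, and put $u=\ub_w(x)$. If $u=0$, take $y_i=x$. If $u\ge1$, any point of $P_w$ gives both parts with $K=\max\{2R,4R^2\}$. So let $0<u<1$.

For part~1, apply \eqref{eq:vp3} with $\delta=u^{1/3}$, and then \eqref{eq:stable}. This gives
\[
\dist(x,P_w)\le\delta+K_0(c_0\delta)^\sigma\le(1+c_0K_0)\,u^{\sigma/3}.
\]

For part~2, apply Lemma~\ref{lem:vp} with $s=\sqrt u$. The resulting points $y_i'\in P_{w'}$ satisfy $\|\sum_i\mu_iy_i'-x\|\le s$ and $\sum_i\mu_i\|y_i'-x\|^2\le s$. Let $y_i$ be a point of $P_w$ nearest to $y_i'$. By \eqref{eq:stable},
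\[
\|y_i-y_i'\|\le\rho\coloneqq\min\{c_0K_0s^\sigma,\,2R\}.
\]
Therefore
\[
\Big\|\sum\nolimits_i\mu_iy_i-x\Big\|\le s+\rho,\qquad
\sum\nolimits_i\mu_i\|y_i-x\|^2\le2s+2\rho^2\le2s+4R\rho .
\]
Since $s\le s^\sigma=u^{\sigma/2}$, part~2 follows.

In all cases $K$ is at most $K_0$ times a constant that depends only on $R$. The probability bound thus follows from the volume bound in Proposition~\ref{prop:stable}.
\end{proof}

\section{Proof of relations of different formulations}\label{app:penalty}

\begin{proof}[Proof of Theorem~\ref{thm:penalty}]
We first show that there is $\Gamma$ such that
\begin{equation}\label{eq:value}
f_0(x)\ge f_0^*-\Gamma\,\ub_w(x)^{\theta_*}\qquad\text{for all }x\in\X .
\end{equation}
In case a), compare $x$ with a nearest point of $P_w$ and use part~1 of Theorem~\ref{thm:upper}. In case b), let $\ell_0$ bound $\|\nabla f_0\|$ and let $\ell_1$ be the Lipschitz constant of $\nabla f_0$. With the points and weights of part~2 of that theorem, Taylor's inequality at $x$ gives
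\begin{equation}\label{eq:avg}
\sum\nolimits_i\mu_if_0(y_i)\le f_0(x)+\ell_0\Big\|\sum\nolimits_i\mu_iy_i-x\Big\|+\frac{\ell_1}{2}\sum\nolimits_i\mu_i\|y_i-x\|^2 .
\end{equation}
The left side is at least $f_0^*$, so \eqref{eq:value} holds with $\Gamma=K(\ell_0+\ell_1/2)$.

\emph{Proof of 1.}
Let $\gamma>\Gamma$. By \eqref{eq:value}, the penalized objective exceeds $f_0^*$ at every point outside $P_w$. On $P_w$ it equals $f_0$.

\emph{Proof of 2.}
Let $x^*\in P_w$ satisfy $f_0(y)\ge f_0(x^*)$ for all $y\in P_w$ with $\|y-x^*\|\le2r$. Take $x\in\X$ with $\|x-x^*\|\le r$. In case a), a point of $P_w$ nearest to $x$ is within $2r$ of $x^*$, and we compare $x$ with it as before. In case b), let $\Omega=\max_\X f_0-\min_\X f_0$. Every $y\in P_w$ satisfies
\[
f_0(y)\ge f_0(x^*)-\Omega r^{-2}\|y-x\|^2,
\]
as one sees by treating $\|y-x\|\le r$ and $\|y-x\|>r$ separately. We insert this in \eqref{eq:avg}. In both cases, $f_0(x)\ge f_0(x^*)-\Gamma'\ub_w(x)^{\theta_*}$ with $\Gamma'$ independent of $x$. Any $\gamma\ge\Gamma'$ now works.

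\emph{Proof of 3.}
Put $u=\ub_w(x)$. Comparing $x$ with a global solution on $P_w$ and using \eqref{eq:lse}, we get
\[
f_0(x)+\gamma u\le f_0^*+\gamma\tau\ln M+\epsilon\le f_0^*+2\epsilon .
\]
With \eqref{eq:value}, this gives $\gamma u\le2\epsilon+\Gamma u^{\theta_*}$. Write $u=\rho\,\epsilon^{1/\theta_*}$. The inequality becomes $\rho\le2+\Gamma\rho^{\theta_*}$, which bounds $\rho$ because $\theta_*<1$. Finally, $-\Gamma\rho^{\theta_*}\epsilon\le f_0(x)-f_0^*\le2\epsilon$.
\end{proof}

\section{Proof of the lower bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}: the interior case}

Assume case a). After a translation and a dilation, $0$ is an interior point of $\X$ and $\X\subseteq\Ball_1$. We take $\mathcal B=\Ball_2$ and identify $\CC$ with $\R^2$. All derivatives are real derivatives.

\paragraph{The model.}
Put $j=q-M+1\ge0$ and $i=3M-2q-10\ge0$, so that $q=7+3j+i$ and $M=8+2j+i$. Write $x=(\xi,p)$, where
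\[
\xi=(z,v)\in\CC\times\R^j,\qquad
p=(\zeta,\beta,\kappa,B,p')\in\CC\times\CC\times\R\times\CC^j\times\R^i=\R^{M-3}.
\]
Define
\begin{equation}\label{eq:model}
h^\circ=z^2-\zeta\bar z+\sum_{l=1}^jB_lv_l,\qquad
f^\circ=\re(\bar\beta z)-\kappa|z|^2+\|v\|^2 .
\end{equation}
Choose $\Lambda\ge1$ so that $\Lambda-1$ is a Lipschitz constant of both functions on $\Ball_4$. Scale the map $T$ of Section~\ref{sec:lower} so that
\begin{equation}\label{eq:gauge}
N(\pi,k)\ge2\Lambda\|\pi\|+2|k|\qquad\text{for all }(\pi,k)\in\R^{M-3}\times\CC .
\end{equation}
Set $F^\circ=T(p,h^\circ)+f^\circ\one$. This is a polynomial map of degree three.

\begin{proof}[Proof in case a)]
Let $F=TH+f\one$ satisfy $\|F-F^\circ\|_{C^3(\Ball_2)}\le\varepsilon$. Multiply $F-F^\circ$ by a fixed smooth cutoff that equals $1$ on $\Ball_1$ and is supported inside $\Ball_2$. This does not change the problem on $\X$, and the difference is now $O(\varepsilon)$ in $C^3(\R^q)$. All constants below are independent of $F$, $\varepsilon$ and $t$, and we take $\varepsilon$ and $t$ small enough.

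\emph{Step 1: straightening.}
Replace the coordinates $p$ by the first $M-3$ components of $H$. This change of variables is $O(\varepsilon)$-close to the identity in $C^3(\R^q)$. It is thus a diffeomorphism, and its inverse is also $O(\varepsilon)$-close to the identity. In the new coordinates $H=(p,h)$, and $h-h^\circ$ and $f-f^\circ$ are $O(\varepsilon)$ in $C^3(\Ball_5)$.

\emph{Step 2: the degenerate point persists.}
For $\lambda\in\CC$, put $L=f+\re(\bar\lambda h)$. Consider the following system in the unknowns $(x,\lambda)$, near the origin:
\begin{equation}\label{eq:system}
D_\xi h=0,\qquad D_\xi f=0,\qquad L_{zz}-L_{zv}L_{vv}^{-1}L_{vz}=0,\qquad p'=0 .
\end{equation}
Here $L_{zz}$, $L_{zv}$, $L_{vz}$ and $L_{vv}$ are the blocks of the real Hessian $D^2_\xi L$. The third equation is between symmetric $2\times2$ matrices, and it reads $L_{zz}=0$ when $j=0$. There are $2(2+j)+(2+j)+3+i=q+2$ real equations and $q+2$ real unknowns.

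For the model \eqref{eq:model}, we have
\[
D_zh^\circ[\omega]=2z\omega-\zeta\bar\omega,\qquad D_vh^\circ=B,\qquad
\nabla_zf^\circ=\beta-2\kappa z,\qquad\nabla_vf^\circ=2v .
\]
Also $L_{vv}=2I$, $L_{zv}=0$, and $L_{zz}$ is the quadratic form $\omega\mapsto-2\kappa|\omega|^2+2\re(\bar\lambda\omega^2)$. Thus the origin solves the model system, and the linearization there is invertible. Indeed, its four groups of equations determine $(z,\zeta,B)$, $(\beta,v)$, $(\kappa,\lambda)$ and $p'$, respectively.

The system \eqref{eq:system} involves derivatives of order at most two. Near the origin, it therefore differs from the model system by $O(\varepsilon)$ in $C^1$. By the inverse function theorem, it has a solution $(x^*,\lambda)$ of size $O(\varepsilon)$. We fix this $\lambda$ from now on.

The Hessian $D_\xi^2L(x^*)$ has $L_{vv}=2I+O(\varepsilon)$, $L_{vz}=O(\varepsilon)$, and zero Schur complement. The linear substitution $v\mapsto v-L_{vv}^{-1}L_{vz}z$ turns it into $\operatorname{diag}(0,L_{vv})$. We translate $x^*$ to the origin and make this substitution. Both changes are $O(\varepsilon)$-close to the identity on bounded sets, and they alter $p$ only by a constant. In the final coordinates, the following hold.
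\begin{itemize}
\item[(P1)] $h-h^\circ$ and $L-f^\circ$ are $O(\varepsilon)$ in $C^3(\Ball_4)$.
\item[(P2)] $D_\xi h(0)=0$, $D_\xi L(0)=0$, and $D^2_\xi L(0)=\operatorname{diag}(0,L_{vv})$ with $L_{vv}\succeq I$.
\item[(P3)] For $x,y\in\X$, write $\Delta$ for the increment from $x$ to $y$. By \eqref{eq:split},
\[
\max\nolimits_m\Delta f_m=N(\Delta p,\Delta h)-\re(\bar\lambda\,\Delta h)+\Delta L .
\]
\item[(P4)] $\Ball_r\subseteq\X\subseteq\Ball_2$, where $r>0$ is independent of $F$.
\end{itemize}
The coordinate changes preserve $\ub_F$ and $WP(F)$, and they distort distances by a factor of at most $2$. So it suffices to prove \eqref{eq:lower} in these coordinates.

\emph{Step 3: the curve.}
Let $e^\circ\in\R^q$ have $\zeta=\kappa=1$ and all other coordinates zero. The derivative of $\nabla_\xi f^\circ$ at the origin is the map $x\mapsto(\beta,2v)$. It is surjective and vanishes on $e^\circ$. By (P1), there is $e=e^\circ+O(\varepsilon)$ on which the derivative of $\nabla_\xi L$ at the origin vanishes. Set $x_t=te$. By (P2) and Taylor's theorem,
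\begin{equation}\label{eq:jets}
\|D_\xi h(x_t)\|\le Ct,\qquad\|D_\xi L(x_t)\|\le Ct^2,\qquad
\|D^2_\xi L(x_t)-D_\xi^2L(0)\|\le Ct .
\end{equation}

\emph{Step 4: the merit value is $O(t^3)$.}
Let $y=x_t+(d,\pi)\in\X$, where $d=(\omega,\nu)\in\CC\times\R^j$, and put $y'=x_t+(d,0)$. Then $\|d\|\le3$, and $x_t$, $y$ and $y'$ lie in $\Ball_4$. On that ball $h$ and $L$ are $\Lambda$-Lipschitz. By (P3), \eqref{eq:gauge} and $|\lambda|\le1$,
\begin{align}
\max_m\{f_m(y)-f_m(x_t)\}
&\ge2\Lambda\|\pi\|+|h(y)-h(x_t)|+L(y)-L(x_t)\nonumber\\
&\ge|h(y')-h(x_t)|+L(y')-L(x_t).\label{eq:freeze}
\end{align}
For fixed $p$, both $h^\circ$ and $f^\circ$ are quadratic in $\xi$, and the quadratic part of $h^\circ$ is $z^2$. Hence (P1), (P2) and \eqref{eq:jets} give
\begin{align}
|h(y')-h(x_t)|&\ge|\omega|^2-Ct\|d\|-C\varepsilon\|d\|^2,\label{eq:h}\\
L(y')-L(x_t)&\ge\tfrac12\|\nu\|^2-Ct^2\|d\|-Ct\|d\|^2-C\varepsilon\|d\|^3 .\label{eq:L}
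\end{align}
For small $\varepsilon$ and $t$, the sum of the right sides is at least $\frac14\|d\|^2-2Ct\|d\|$. So \eqref{eq:freeze} is nonnegative when $\|d\|\ge8Ct$. When $\|d\|<8Ct$, we drop the absolute value in \eqref{eq:freeze} and use \eqref{eq:L} alone, which gives a lower bound $-C't^3$. Therefore $\ub_F(x_t)\le C't^3$.

\emph{Step 5: every point near $x_t$ is dominated.}
Let $t>0$ and $\|x-x_t\|\le ct$, where $c\in(0,1)$ is a small constant. The coordinates of $x$ satisfy
\begin{equation}\label{eq:coords}
z/t=O(\varepsilon+c),\qquad\zeta/t=1+O(\varepsilon+c),\qquad\kappa/t=1+O(\varepsilon+c).
\end{equation}
For $\omega\in\CC$ with $|\omega|\le2$, let $y(\omega)$ be the point obtained from $x$ by adding $t\omega$ to $z$. These points have norm $O(t)$, so they lie in $\X$ by (P4).

Both $D_z(h-h^\circ)$ and $D_z^2(L-f^\circ)$ vanish at the origin, by (P2). By (P1), both are therefore $O(\varepsilon t)$ at the points $y(\omega)$. With \eqref{eq:coords}, this gives
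\begin{align}
t^{-2}\big(h(y(\omega))-h(x)\big)
&=\omega^2+2(z/t)\,\omega-(\zeta/t)\,\bar\omega+O(\varepsilon)
=\omega^2-\bar\omega+O(\varepsilon+c),\label{eq:roots}\\
D_z^2L(y(\omega))&=-2\kappa I+O(\varepsilon t)=-2t\big(I+O(\varepsilon+c)\big).\label{eq:concave}
\end{align}
The errors in \eqref{eq:roots} are measured in $C^1$ on the disc $|\omega|\le2$.

The map $\omega\mapsto\omega^2-\bar\omega$ vanishes at the three cube roots of unity, and its Jacobian determinant there is $|2\omega|^2-1=3$. For small $\varepsilon$ and $c$, the left side of \eqref{eq:roots} thus has zeros $\omega_1,\omega_2,\omega_3$ near these roots, and $0$ lies in the interior of their triangle. By \eqref{eq:concave}, the function $\omega\mapsto L(y(\omega))$ is strictly concave on the disc. Hence $L(y(\omega_k))<L(y(0))=L(x)$ for some $k$.

For $y=y(\omega_k)$, we have $\Delta p=0$, $\Delta h=0$ and $\Delta L<0$. By (P3), $y$ dominates $x$. This proves $\dist(x_t,WP(F))\ge ct$.
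\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}: the case of a box}

\begin{proof}[Proof in case b)]
After an affine change of variables, $\X=\X'\times[0,1]^{q-M+1}$, where $\X'\subset\R^{M-1}$ is a box. Since $M\ge8$, we have $2(M-1)\le3M-10$. Case a) therefore applies to $\X'$ and gives a cubic map $G^\circ$ and a ball $\mathcal B'$. Set
\[
F^\circ(x',s)=G^\circ(x')+\Big(\sum\nolimits_ls_l\Big)\one ,
\]
and let $\mathcal B$ be a ball containing $\X$ and $\mathcal B'\times\{0\}$.

If $F$ is close to $F^\circ$ in $C^3(\mathcal B)$, then $G=F(\cdot,0)$ is close to $G^\circ$ in $C^3(\mathcal B')$. Moreover, every objective is strictly increasing in every $s_l$ on $\X$. Hence $WP(F)=WP(G)\times\{0\}$ and $\ub_F(x',0)=\ub_G(x')$. The curve for $G$, placed in the face $s=0$, satisfies \eqref{eq:lower} for $F$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:fail}}

\begin{proof}
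For part~1, inequalities \eqref{eq:heb} and \eqref{eq:lower} give $(ct)^\eta\le\varrho Ct^3$ for all small $t>0$. This forces $\eta\ge3$.

For part~2, take $f_0=-\dist(\cdot,WP(F))$. It vanishes on $WP(F)$, while $f_0(x_t)+\gamma\ub_F(x_t)^\theta\le-ct+\gamma C^\theta t^{3\theta}$. The right side is negative for small $t>0$.

For part~3, suppose the inequality holds near $x_0$ with some $\alpha>1$, and put $g=\ub_F^{\,1-1/\alpha}$. By the chain rule, there is $s>0$ such that $|\nabla g|\ge2s$ at all points near $x_0$ where $g>0$. Let $y_t$ minimize $g+s\|\cdot-x_t\|$ over $\X$. Then $\|y_t-x_t\|\le g(x_t)/s$, so $y_t\to x_0$ as $t\to0$. Also $|\nabla g|(y_t)\le s$, so $g(y_t)=0$ for small $t$. By \eqref{eq:lower},
\[
ct\le\|y_t-x_t\|\le s^{-1}(Ct^3)^{1-1/\alpha}.
\]
This forces $3(1-1/\alpha)\le1$, that is, $\alpha\le3/2$.
\end{proof}

\end{document}
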